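\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{\huge Speed Limits for Single-Hop Desynchronization:\\ A Cube-Root Law for the Local Convergence of Sequential DWARF with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the desynchronization algorithm DWARF can be made to return to equilibrium. We work in the sequential single-hop model for which Choochaisri, Apicharttrisorn and Intanagonwiwat \cite{part3} proved local stability. Our measure of speed is the relaxation time $\tau$, the number of periods in which the slowest mode of the linearized system shrinks by a factor $e$. We start by showing that, with $n$ nodes, every gain covered by their proof has $\tau=\Omega(n)$, whereas the best gain has $\tau\sim0.284\ldots\sqrt n$. Then, we let the nodes pass the DWARF force through a common time-invariant linear filter. One momentum term gives $\tau=O(n^{1/3})$, although the condition number is of order $n$. Next, we prove our main result, that this exponent is optimal: every such filter, of any finite order and however it is tuned to $n$, has $\tau\ge n^{1/3-o(1)}$. Finally, we replace the force itself. For $n\ge3$, every smooth, memoryless, mirror-symmetric rule has $\tau>1/6$, and an explicit one has $\tau=1/4$ for all large $n$.
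\end{abstract}

\section{Convergence Analysis of DWARF (the Algorithm without Memory)}

To bound the speed of DWARF \cite{dwarf}, we begin with the dynamic system of \cite{part3}. There are $n\ge3$ nodes on a circle of length $T$, and $\Delta_1,\dots,\Delta_n$ are the successive phase intervals, starting from node 0. In one step, node 0 moves by an amount $\delta$ and the labels are rotated:
\begin{equation}
(\Delta_1,\dots,\Delta_n)\mapsto(\Delta_2,\dots,\Delta_{n-1},\ \Delta_n+\delta,\ \Delta_1-\delta).
\label{eq:step}
\end{equation}
A period consists of $n$ steps. DWARF takes $\delta=KF$, where $K>0$ is the gain and
\[
F=T\sum_{j=1}^{m}\left(\frac1{\Delta_{n-j+1}+\dots+\Delta_n}-\frac1{\Delta_1+\dots+\Delta_j}\right),\qquad m=\left\lfloor\frac{n-1}2\right\rfloor .
\]
As in \cite{part3}, each node sees all earlier adjustments, and the opposite node exerts no force when $n$ is even. All our results concern this model near the equilibrium $\Delta_i=T/n$.

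Let $\rho$ be the spectral radius of the Jacobian of one step, restricted to $\sum\Delta_i=T$. We define the \emph{relaxation time} $\tau$ by $\rho^n=e^{-1/\tau}$, with $\tau=\infty$ if $\rho\ge1$.

The analysis in \cite{part3} gives a condition for $\rho\le1$ but no rate, and \cite{part2} leaves the convergence time as future work. For the nearest-neighbor algorithm DESYNC \cite{desync}, Deligiannis et al.\ \cite{fast} prove upper bounds on the convergence time and improve them by Nesterov's method. We study three ways to speed up DWARF: tuning the gain (Theorem \ref{thm:gain}), adding memory (Theorem \ref{thm:main}), and changing the force (Theorem \ref{thm:force}).

\subsection{Linear Approximation}

Let node $j$ have phase $(t+j)T/n+x_{t+j}$ at step $t$, so that $x_{t+n}=x_t+\delta_t$. Put $A=Kn^2/T$ and $S=\sum_{j=1}^mj^{-2}$. To first order,
\begin{equation}
\delta_t=\sum_{j=1}^{n-1}w_j(x_{t+j}-x_t),\qquad w_j=w_{n-j},
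\label{eq:linear}
\end{equation}
where $w_j=A/j^2$ for $j\le m$, and $w_{n/2}=0$ for even $n$. The Jacobian acts on the differences $x_{t+1}-x_t$, so its characteristic polynomial is
\begin{equation}
q(\lambda)=\frac{p(\lambda)}{\lambda-1}=\sum_{k=0}^{n-1}\Big(1-\sum_{j>k}w_j\Big)\lambda^k,\qquad
p(\lambda)=\lambda^n-1+\sum_{j=1}^{n-1}w_j(1-\lambda^j).
\label{eq:q}
\end{equation}

\subsection{Finding Eigenvalues}

Let $\theta_k=2\pi k/n$, $\zeta_k=e^{i\theta_k}$, $\ell_k=p(\zeta_k)=\sum_jw_j(1-\cos j\theta_k)$ and $\epsilon=1-\frac12\sum_jw_j$. Comparing residues and values at infinity gives, for any real weights with $w_j=w_{n-j}$,
\begin{equation}
\frac{p(\lambda)}{\lambda^n-1}=\epsilon+\frac1{2n}\sum_{k=1}^{n-1}\ell_k\frac{\lambda+\zeta_k}{\lambda-\zeta_k}.
\label{eq:partial}
\end{equation}

For DWARF, $\epsilon=1-AS$ and $\ell_1,\dots,\ell_{n-1}>0$. Thus $\zeta_1,\dots,\zeta_{n-1}$ are not roots of $q$, and the sum has nonnegative real part at all other points with $|\lambda|\ge1$. Therefore, $\rho<1$ if $AS<1$. Conversely, the product of the roots has modulus $|1-2AS|$, so $\rho\ge1$ if $AS\ge1$. This is the classical criterion for successive over-relaxation (SOR) \cite{keller,young}, since Equation \ref{eq:linear} is SOR with parameter $2AS$.

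The proof in \cite{part3} requires $AS\le1/2$. For the published gain $A=0.038597\,n^{0.126}$, it reaches $n\approx1.29\times10^7$. The exact threshold $AS=1$ is at $n\approx3.18\times10^9$, a number which occurs in \cite{part3} only as an intermediate sufficient condition.

To locate the eigenvalues more closely, let $G(\lambda)=\sum_{j=1}^m(1-\lambda^j)/j^2$, $\mu=\lambda^n$ and $\sigma=\epsilon/A=1/A-S$. Then $p(\lambda)=0$ reads
\begin{equation}
(\mu-1)\,\sigma+G(\lambda)+\mu\,G(1/\lambda)=0.
\label{eq:char}
\end{equation}
Write $G(e^{i\theta})=R(\theta)-iI(\theta)$ for real $\theta$, so that $\ell_k=2AR(\theta_k)$. Up to errors $O(1/n)$, the functions $R$ and $I$ equal their infinite series, which for $|\theta|\le2\pi$ are
\begin{equation}
R_\infty(\theta)=\frac{|\theta|(2\pi-|\theta|)}4,\qquad
I_\infty(\theta)=-\int_0^\theta\ln\Big|2\sin\frac t2\Big|\,dt=\theta\ln\frac1{|\theta|}+O(|\theta|).
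\label{eq:series}
\end{equation}
Each term of $R$ with $j\le\pi/|\theta|$ is at least $2\theta^2/\pi^2$. Hence
\begin{equation}
R\asymp|\theta|,\qquad |R+iI|=O(R^{3/4})\qquad(1/n\le|\theta|\le\pi).
\label{eq:size}
\end{equation}
Estimating term by term, we also have
\begin{equation}
G(\lambda^{\pm1})=R(\theta)\mp iI(\theta)+O\Big(\frac{|z|\ln n}n\Big)\qquad(\lambda=e^{i\theta+z/n},\ |z|\le6).
\label{eq:lip}
\end{equation}
Lastly, if $n\theta\to2\pi$, then $nR(\theta)$ is a Riemann sum that tends to
\[
\chi=\int_0^{1/2}\frac{1-\cos2\pi t}{t^2}\,dt=7.636\ldots
\]

\subsection{The Lower Bound of Eigenvalues}
\label{sec:phase}

Until the end of Lemma \ref{lem:angle}, the weights are arbitrary real numbers with $w_j=w_{n-j}$ and $\rho<1$. By Equation \ref{eq:partial}, for real $x$,
\begin{equation}
e^{-i\pi x(n-1)/n}\,q(e^{2\pi ix/n})=\frac{\sin\pi x}{\sin(\pi x/n)}\left(\epsilon+\frac i{2n}\sum_{k=1}^{n-1}\ell_k\cot\frac{\pi(k-x)}n\right).
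\label{eq:E}
\end{equation}
At $x=0$, this is $q(1)=n\epsilon>0$. Let $\psi(x)$ be its continuous argument with $\psi(0)=0$. The function $\psi$ is odd. A root $\lambda$ of $q$ contributes $\frac\pi n(1-|\lambda|^2)/|e^{2\pi ix/n}-\lambda|^2$ to $\psi'$, and this is a periodized Poisson kernel when $\lambda\ne0$. Therefore,
\begin{equation}
\psi'(x)=c+\sum_v\frac{\Im v}{|x-v|^2},\qquad \Im v\ge\frac1{2\pi\tau}.
\label{eq:poisson}
\end{equation}
Here $v$ runs over the zeros of $q(e^{2\pi iv/n})$ with multiplicity, and the constant $c\ge0$ comes from the roots $\lambda=0$. The integral of the term $v$ over an interval is the angle that the interval subtends at $v$.

On $[0,n]$, the function $\psi$ increases strictly by $(n-1)\pi$, and the real part of Equation \ref{eq:E} vanishes exactly at $1,\dots,n-1$. Hence, whatever the weights are,
\begin{equation}
\psi(k)=\big(k-\tfrac12\big)\pi,\qquad k=1,\dots,n-1.
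\label{eq:pinned}
\end{equation}

\begin{lemma}
\label{lem:angle}
If $\psi$ increases by $\pi/2$ on an interval of length $d$, then $\psi'\le2\pi\tau+\pi/d$ at both endpoints.
\end{lemma}
\begin{proof}
After a translation and possibly a reflection, the interval is $[0,d]$ and the endpoint is 0. Suppose that the interval subtends the angle $\alpha$ at $v=a+iy$, and let $P=y/|v|^2$. From $\cot\alpha=(|v|^2-ad)/(yd)$, we get
\[
\frac1{Py}=1+\frac{a^2}{y^2}=1+\Big(\frac1{Pd}-\cot\alpha\Big)^2\ge\frac1{\sin^2\alpha}-\frac{2\cot\alpha}{Pd}.
\]
Thus $P\le2\pi\tau\sin^2\alpha+2\alpha/d$. We sum over $v$, using $cd+\sum\alpha=\pi/2$ and the superadditivity of $\sin^2$ on $[0,\pi/2]$.
\end{proof}

For DWARF, $\tan\psi(x)=\frac1{n\sigma}\sum_{k=1}^{n-1}R(\theta_k)\cot\frac{\pi(k-x)}n$. The pole at $x=1$ gives $\psi'(1)=\pi\sigma/R(\theta_1)$. At the point $x_*\in(m,m+1)$ where $\psi=m\pi$, differentiation gives
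\[
\psi'(x_*)=\frac1{\pi\sigma}\sum_{k\in\mathbb Z}\frac{R(\theta_k)}{(k-x_*)^2}\ge\frac{\pi^3-o(1)}{4\sigma},
\]
because $\sum_k(k-x_*)^{-2}\ge\pi^2$ and $R(\theta_k)=\pi^2/4+o(1)$ for $|k-x_*|\le\sqrt n$. We apply Lemma \ref{lem:angle} to $[0,1]$ and to the longer of $[m,x_*]$ and $[x_*,m+1]$. Uniformly over stable gains, this yields
\begin{equation}
\tau+\frac12\ge(1-o(1))\frac{\sigma n}{2\chi},\qquad \tau+1\ge(1-o(1))\frac{\pi^2}{8\sigma}.
\label{eq:two}
\end{equation}
Multiplying them gives $\tau\ge(1-o(1))\frac\pi4\sqrt{n/\chi}$. If $AS\le1/2$, then $\sigma\ge1$ and the first inequality gives $\tau=\Omega(n)$.

\subsection{The Upper Bound of Eigenvalues}

We take $\sigma=\frac\pi2\sqrt{\chi/n}$, which balances the two bounds in Equation \ref{eq:two}. Let $\lambda=e^{i\theta-r/n}$, $|\theta|\le\pi$, be an eigenvalue of largest modulus. Then $0<r=1/\tau=O(n^{-1/2})$. With $G=G(e^{i\theta})$, Equations \ref{eq:char} and \ref{eq:lip} give
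\[
\mu(\sigma+\bar G)=\sigma-G+O(r\ln n/n).
\]
Since $|\sigma+G|\ge\sigma$, we have $e^{-r}=|\sigma-G|/|\sigma+G|+o(r)$. Squaring and subtracting from 1, we obtain
\begin{equation}
\tau\sim\frac{|\sigma+G|^2}{2\sigma R}=\frac\sigma{2R}+1+\frac{|G|^2}{2\sigma R}.
\label{eq:tau}
\end{equation}

1) When $|\theta|<n^{-2/3}$: Here $G=o(\sigma)$. Hence $\tau\sim\sigma/(2R)$ and $\mu\to1$, so that $n\theta=2\pi k+o(1)$ for an integer $k$. If $k=0$, then $\lambda=e^{z/n}$ with $0\ne z=o(1)$, and Equations \ref{eq:char} and \ref{eq:lip} give $\sigma=O(\ln n/n)$, which is false. Thus $|\theta|\ge(2\pi-o(1))/n$. The Fej\'er--Jackson inequality \cite{jackson} states that $R'(\theta)=\sum_{j\le m}(\sin j\theta)/j$ is positive on $(0,\pi)$. Therefore, $R\ge(\chi-o(1))/n$ and $\tau\le(1+o(1))\sigma n/(2\chi)$.

2) When $|\theta|\ge n^{-2/3}$: The first two terms of Equation \ref{eq:tau} are $O(n^{1/6})$. For the third, we use
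\[
R_\infty-iI_\infty=\int_0^1\frac{\ln(1/t)}{1-t}\cdot\frac{1-e^{i\theta}}{1-te^{i\theta}}\,dt .
\]
The last fraction lies on the circle with diameter $[0,2/(1+t)]$. Thus the integral lies in the disc with diameter $[0,R_\infty(\pi)]$, that is, $R_\infty^2+I_\infty^2\le\frac{\pi^2}4R_\infty$. The errors $O(1/n)$ are negligible in this range, so $\tau\le(1+o(1))\pi^2/(8\sigma)$.

Therefore, we have proved the following.

\begin{theorem}[Best Gain]
\label{thm:gain}
For DWARF in the model of Equation \ref{eq:step},
\[
\inf_{K>0}\tau\sim\frac\pi4\sqrt{\frac n\chi}=0.284\ldots\sqrt n\qquad(n\to\infty).
\]
All gains with $AS\le1/2$ have $\tau=\Omega(n)$.
\end{theorem}

A square-root speed-up by over-relaxation is classical for nonsingular Stieltjes matrices \cite{varga}. Theorem \ref{thm:gain} gives the sharp constant for the singular matrix of DWARF.

\section{Convergence Analysis of Filtered DWARF (the Algorithm with Memory)}

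The condition number $\max\ell_k/\min\ell_k$, taken over $1\le k<n$, is of order $n$. The usual square-root rule for momentum \cite{polyak} therefore also predicts $\sqrt n$ periods. For consistently ordered positive definite matrices, the classical theory finds no gain in combining the two accelerations \cite{eiermann}; see \cite{hadji} for the case of complex Jacobi spectra. Symmetric SOR can be accelerated further \cite{young}, but it needs a backward sweep, which the firing order does not provide.

The matrix of DWARF is not consistently ordered for large $n$, and we show that here the two accelerations do combine. Then, we show that no further memory improves the exponent.

\subsection{Definition}

The node that moves at step $t$ has also moved at steps $t-n,t-2n,\dots$. We let it store its last $M$ adjustments and forces. A \emph{filter} is a rule
\begin{equation}
\delta_t=\sum_{j=1}^Ma_j\,\delta_{t-jn}+\frac T{n^2}\sum_{j=0}^Mb_j\,F_{t-jn}.
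\label{eq:filter}
\end{equation}
The real coefficients are the same for all nodes and all times. They may depend arbitrarily on $n$, and so may the finite order $M$. The state now includes the stored values, which vanish at the equilibrium, and $\tau$ is defined from the Jacobian as before.

\subsection{Linear Approximation}

Let $a(\mu)=1-\sum_ja_j\mu^{-j}$ and $b(\mu)=\sum_jb_j\mu^{-j}$. The sequence $x_t=\lambda^t$ solves the linearized system exactly when
\begin{equation}
(\mu-1)a(\mu)+b(\mu)\big(G(\lambda)+\mu G(1/\lambda)-(\mu-1)S\big)=0,\qquad\mu=\lambda^n .
\label{eq:charfilter}
\end{equation}
Every solution $\lambda\notin\{0,1\}$ perturbs the intervals, so it is an eigenvalue. If $b(1)=0$, then $\zeta_1$ is a solution and $\tau=\infty$. We therefore assume $b(1)\ne0$. Dividing by $b$, we recover Equation \ref{eq:char}, with the constant $\sigma$ replaced by the rational function
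\[
\sigma(\mu)=\frac{a(\mu)}{b(\mu)}-S,
\]
which is finite at $\mu=1$. Every nonzero solution of Equation \ref{eq:char} also solves Equation \ref{eq:charfilter}, even at a common zero of $a$ and $b$.

\subsection{The Upper Bound of Eigenvalues}

We use a single momentum term:
\begin{equation}
\delta_t=KF_t+A\beta\,\delta_{t-n},\qquad \beta=n^{-1/3},\qquad A=\frac{Kn^2}T=\frac1{S+\beta+\beta^2}.
\label{eq:momentum}
\end{equation}
For this filter, $\sigma(\mu)=\beta^2+\beta(1-1/\mu)$.

Let $\lambda\ne0$ be an eigenvalue. Along its eigenvector, $x_{t+1}-x_t$ is a multiple of $\lambda^t$. The multiple is not zero, since otherwise all adjustments vanish and the state reaches zero in finitely many steps. The case $\lambda=1$ would require $AS+A\beta=1$, which is false. Thus $\lambda\ne1$, and $\lambda$ solves Equation \ref{eq:char}. Moreover, $\mu\ne1$, because $R(\theta_k)>0$ for $1\le k<n$.

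If $|\lambda|\ge1$, then $\Re\sigma(\mu)\ge\beta^2$, while $(G(\lambda)+\mu G(1/\lambda))/(\mu-1)$ has nonnegative real part by Equation \ref{eq:partial}. This contradicts Equation \ref{eq:char}.

Now suppose that $\lambda=e^{i\theta-r/n}$, where $|\theta|\le\pi$ and $0<r\le c_0\beta$ for a small constant $c_0\le1/10$. Let $n$ be large, and put $D=|\mu-1|\ge r/2$. Equations \ref{eq:char} and \ref{eq:lip} give
\begin{equation}
\sigma(\mu)+R\,\frac{\mu+1}{\mu-1}+iI=O(\ln n/n)=o(\beta^2).
\label{eq:near}
\end{equation}
To take real parts, we note that
\[
\Re\frac{\mu+1}{\mu-1}=\frac{|\mu|^2-1}{D^2}\ge-\frac{2r}{D^2},\qquad
\Re\Big(1-\frac1\mu\Big)=\frac{D^2+|\mu|^2-1}{2|\mu|^2}\ge\frac{D^2}2-2r .
\]
Hence $\Re\sigma(\mu)\ge\frac45\beta^2+\frac12\beta D^2$, and Equation \ref{eq:near} yields
\begin{equation}
\beta D^2+D^4\le4c_0R.
\label{eq:real}
\end{equation}

If $|\theta|\le1/n$, then $\lambda=e^{z/n}$ with $0<|z|\le2$. Equations \ref{eq:char} and \ref{eq:lip} then give $\sigma(\mu)=O(\ln n/n)$, contrary to the bound on $\Re\sigma(\mu)$. Thus Equation \ref{eq:size} applies, and in particular $\beta^3=O(R)$.

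Taking moduli in Equation \ref{eq:near}, we get $2R/D\le|R+iI|+2\beta D+2\beta^2$. Since $|R+iI|=O(R^{3/4})$, it follows that
\[
R=O(D^4+\beta D^2+\beta^2D).
\]
By Equation \ref{eq:real}, the first two terms add up to at most $4c_0R$, and the third is at most $2\sqrt{c_0\beta^3R}=O(\sqrt{c_0}\,R)$. The implied constants do not depend on $c_0$, so this is a contradiction when $c_0$ is small enough. Therefore, $\tau\le n^{1/3}/c_0$ for all large $n$.

\subsection{The Lower Bound of Eigenvalues}

Since $M$ is unbounded, we cannot use the degree of $\sigma$. We use only the fact that a fast filter must omit many values. This view of stabilization comes from control theory \cite{tannenbaum,blondel}, and the use of rescaling and normal families is standard \cite{zalcman}. In our problem, the omitted values are finite in number and move with the argument. The following form of the Schwarz lemma handles both features.

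\begin{lemma}[Omitted Values]
\label{lem:omit}
Let $\mathcal D$ be the disc $|\xi|<L$, or the half-plane $\Re\xi>-1$ with $L=2$. Let $X=\mathbb R\setminus\{0\}$ or $X=(0,\infty)$. Let $\phi_n$ be meromorphic functions with $|\phi_n(0)|=1$, defined on each compact subset of $\mathcal D$ for large $n$. Suppose that for each $x\in X$ there are holomorphic functions $u_n\to x$, locally uniformly on $\mathcal D$, such that $\phi_n-u_n$ has no zeros. Then
\[
\limsup|\phi_n'(0)|\le\begin{cases}2/L&\text{if }X=\mathbb R\setminus\{0\},\\ 4/L&\text{if }X=(0,\infty).\end{cases}
\]
\end{lemma}
\begin{proof}
The cross-ratio of $\phi_n$ with the functions $u_n$ for $x=1,2,3$ omits $0,1,\infty$. By Montel's theorem, every subsequence of $\phi_n$ has a further subsequence converging to a meromorphic function $\phi$, and $|\phi(0)|=1$. If $\phi$ is not constant, then it omits $X$ by Hurwitz's theorem. Being open, it omits $0$ and $\infty$ as well. Thus $\phi$ maps into a half-plane bounded by a line through 0 in the first case, and $\sqrt{-\phi}$ does so in the second. The conformal radius of $\mathcal D$ at 0 is $L$, so the Schwarz lemma gives the two bounds.
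\end{proof}

We fix $0<\eta<1/10$ and put $s=n^{-1/3+\eta}$. Suppose that, for infinitely many $n$, there is a filter with $\tau\le1/s$. We work along this sequence, and constants may depend on $\eta$. On the region $\{|z|<6,\ \Re z>-s\}$, define
\[
f(z)=(1-e^z)\,\sigma(e^z),\qquad g_k(z)=G(e^{i\theta_k+z/n})+e^zG(e^{-i\theta_k-z/n}).
\]
The function $f$ is meromorphic and $f(0)=0$. If $k\not\equiv0\pmod n$, then $\lambda=e^{i\theta_k+z/n}$ differs from 1, and it is not an eigenvalue because $|\lambda|^n>e^{-s}$. Therefore, throughout the region,
\begin{equation}
f(z)\ne g_k(z)=\Gamma(\theta_k,z)+O(\ln n/n),\qquad
\Gamma(\theta,z)=(1+e^z)R_\infty(\theta)+i(e^z-1)I_\infty(\theta).
\label{eq:omit}
\end{equation}
We first use the frequencies $\theta_k$ near 0 to show that $f$ is small near $z=i\pi$. Then, we use the frequencies near $\pi$ to show that it cannot be so small.

\subsubsection{Low Frequencies}
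Let $d(z)=\Re z+s$, and consider the sets
\[
Z_1=[0,\ln^{-2}n],\qquad Z_2=[\ln^{-2}n,1]\cup[1,1+4i],\qquad Z_3=\{-s/2\le\Re z\le1,\ 2\le\Im z\le4\}.
\]
We claim that there is a constant $C$ such that, for large $n$, whenever $n^{-1+\eta}\le|f(z)|\le n^{-\eta}$,
\begin{equation}
\left|\frac{f'(z)}{f(z)}\right|\le
\begin{cases}
(2+\eta)/d(z)&\text{on }Z_1,\\
C/d(z)&\text{on }Z_2,\\
(1+\eta)/d(z)+C&\text{on }Z_3.
\end{cases}
\label{eq:growth}
\end{equation}

Take such points $z_n$, all in one of the three sets, along any subsequence on which they converge. Put $d_n=d(z_n)$ and $z=z_n+d_n\xi$. Let $\mathcal D$ be the half-plane $\Re\xi>-1$ if $d_n\to0$, and the disc $|\xi|<1/2$ otherwise. On each compact subset of $\mathcal D$, Equation \ref{eq:omit} holds for large $n$, and we are in one of three cases:
\begin{itemize}
\item[(a)] $z_n\in Z_1$. Then $z\ln n\to0$.
\item[(b)] $z_n\in Z_2$ and $z_n\to0$. Then $z=z_n(1+\xi+o(1))$, so $|z|\asymp z_n$ and $|\arg z|$ stays below $\pi/2$ by a fixed margin.
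\item[(c)] In all other cases, $|e^z-1|$ is bounded away from zero.
\end{itemize}

For $n^{-1+\eta/2}\le\theta\le n^{-\eta/2}$, let
\[
\gamma_\theta(z)=\frac\pi2\theta(1+e^z)+i\theta\ln\frac1\theta\,(e^z-1).
\]
The first term dominates in case (a), and the second dominates in case (c). In case (b), the angle between them is bounded away from $\pi$. Therefore, on compact subsets of $\mathcal D$,
\begin{equation}
|\gamma_\theta(z)|\asymp\theta\,(1+|z_n|\ln n).
\label{eq:gamma}
\end{equation}
By continuity, we can choose $\theta$ in this range with $|\gamma_\theta(z_n)|=|f(z_n)|$.

For fixed real $x\ne0$, choose $k$ with $\theta_k=x\theta+O(1/n)$. Then $k\not\equiv0$, and Equations \ref{eq:series} and \ref{eq:omit} give
\[
g_k(z)=x\gamma_\theta(z)+\frac\pi2(|x|-x)\,\theta(1+e^z)+O\Big(\theta^2+\theta|z|+\frac{\ln n}n\Big).
\]
By Equation \ref{eq:gamma}, $g_k/\gamma_\theta\to x$ for $x>0$. In case (c), this also holds for $x<0$. Thus Lemma \ref{lem:omit} applies to $\phi_n(\xi)=f(z)/\gamma_\theta(z)$, with $X=(0,\infty)$ always and with $X=\mathbb R\setminus\{0\}$ in case (c).

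The derivative of $\gamma_\theta(z)/\gamma_\theta(z_n)$ with respect to $\xi$ at $\xi=0$ is bounded, by Equation \ref{eq:gamma} and Cauchy's estimate. It tends to zero on $Z_1$, and on $Z_3$ when $d_n\to0$, because the ratio then tends to 1 locally uniformly. Hence $d_n|f'(z_n)/f(z_n)|$ is always bounded. Its upper limit is at most 2 on $Z_1$, and at most 1 on $Z_3$ when $d_n\to0$. If Equation \ref{eq:growth} failed with $n\to\infty$ and $C\to\infty$, the failing points would contradict one of these statements. This proves the claim.

\subsubsection{Integration}
Let $z\in Z_3$. We integrate Equation \ref{eq:growth} to bound $\max\{|f|,n^{-1+\eta}\}$ along the polygonal path
\[
0\ \to\ 1\ \to\ 1+i\Im z\ \to\ z,
\]
for as long as $|f|\le n^{-\eta}$. The starting value is $n^{-1+\eta}$. The three sets contribute factors of at most $s^{-2-\eta}$, $(\ln n)^{O(1)}$ and $O(s^{-\eta}/d(z))$. The resulting bound is
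\[
n^{-1+\eta}s^{-3-2\eta}(\ln n)^{O(1)}\frac s{d(z)}\le n^{-4\eta/3}(\ln n)^{O(1)}\frac s{d(z)},
\]
where we have used $ns^3=n^{3\eta}$ and $s\ge n^{-1/3}$. Since $d(z)\ge s/2$, this is less than $n^{-\eta}$ for large $n$. Thus $|f|$ never reaches $n^{-\eta}$ on the path. Therefore, $f$ has no poles on $Z_3$, and
\begin{equation}
|f(z)|\le n^{-\eta}\,\frac s{d(z)}\qquad(z\in Z_3).
\label{eq:small}
\end{equation}

\subsubsection{High Frequencies}
The function $\Gamma$ extends holomorphically to a neighborhood of $(\theta,z)=(\pi,i\pi)$. At that point,
\[
\Gamma=0,\qquad \frac{\partial\Gamma}{\partial\theta}=2i\ln2,\qquad\frac{\partial\Gamma}{\partial z}=-\frac{\pi^2}4 .
\]
Thus $\Gamma(\theta,z)=v$ has a holomorphic local inverse $\theta=\Theta(z,v)$, independent of $n$. At $(i\pi,0)$, we have $\partial\Theta/\partial z=-i\pi^2/(8\ln2)\approx-1.78\,i$. For imaginary $z$ and real $\theta$, the number $e^{-z/2}\Gamma$ is real, so $\Theta(z,0)$ is real for imaginary $z$.

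We can therefore fix a constant $h\in(0,1/5)$ with two properties. First, $\Theta$ inverts $\Gamma$ on a neighborhood of $\{|\theta-\pi|\le9h,\ |z-i\pi|\le4h\}$. Second, for $|z-i\pi|\le4h$,
\begin{equation}
|\Theta(z,0)-\pi|\le8h,\qquad \frac{-\Im\Theta(z,0)}{\Re z}\ge1\quad\text{if }\Re z\ne0.
\label{eq:Theta}
\end{equation}

On $U=\{|z-i\pi|<4h,\ \Re z>-s/2\}\subset Z_3$, define
\[
\vartheta(z)=\Theta(z,f(z)),\qquad y(z)=-\Im\vartheta(z),\qquad W(z)=\Theta(z,0)-\vartheta(z).
\]
By Equation \ref{eq:small}, $\vartheta$ and $W$ are holomorphic for large $n$, and $|W|=O(|f|)=o(1)$. By Equation \ref{eq:omit}, for $|\theta_k-\pi|\le9h$,
\begin{equation}
\vartheta(z)\ne\Theta(z,g_k(z))=\theta_k+O(\ln n/n).
\label{eq:lattice}
\end{equation}

We show that $y>0$ on the rectangle $V=\{-s/4\le\Re z\le h,\ |\Im z-\pi|\le h\}$. For $z\in V$, the open disc about $z$ of radius $d_1(z)=\Re z+s/2$ lies in $U$. Take any points $z_n\in V$ with $n^{-9/10}\le y(z_n)\le1/\ln n$, and put
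\[
\phi_n(\xi)=\frac{\vartheta(z_n+d_1(z_n)\xi)-\Re\vartheta(z_n)}{y(z_n)},\qquad|\xi|<1 .
\]
Given real $x$, we use Equation \ref{eq:lattice} with $\theta_k=\Re\vartheta(z_n)+xy(z_n)+O(1/n)$. This shows that Lemma \ref{lem:omit} applies with $L=1$ and $X=\mathbb R\setminus\{0\}$. Hence, for large $n$,
\[
|\vartheta'|\le\frac{5y}{2d_1}\qquad\text{at all points of $V$ where } n^{-9/10}\le y\le\frac1{\ln n}.
\]
On the right side of $V$, we have $y\ge h-o(1)$ by Equation \ref{eq:Theta}. Moving horizontally to the left and integrating, we get $y\ge(s/4)^{5/2}/\ln n$ until $y$ first reaches $n^{-9/10}$. This lower bound exceeds $n^{-9/10}$, since $s\ge n^{-1/3}$. Thus that value is never reached, and $y>0$ on $V$.

Finally, we integrate $W$ around $V$. On the left side, $\Im W=\Im\Theta(z,0)+y\ge s/4$, so the integral over this side has modulus at least $hs/2$. By Equation \ref{eq:small}, the other three sides contribute $O(n^{-\eta}s\ln n)=o(s)$. This contradicts Cauchy's theorem. Therefore, we have proved our main result.

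\begin{theorem}[Cube-Root Law]
\label{thm:main}
Consider the model of Equation \ref{eq:step} with the DWARF force. For every $\eta>0$, there is $n_0$ such that, for $n\ge n_0$, every filter of the form of Equation \ref{eq:filter} has
\[
\tau>n^{1/3-\eta}.
\]
The number $n_0$ depends neither on the order of the filter nor on its coefficients. The filter of Equation \ref{eq:momentum}, which stores one number per node, has $\tau=O(n^{1/3})$.
\end{theorem}

\section{Convergence Analysis of Other Forces (the Mirror-Symmetric Algorithms)}

Theorem \ref{thm:main} concerns nodes whose only input is the DWARF force. We now remove the memory and allow any rule $\delta=\Phi(\Delta_1,\dots,\Delta_n)$ that is continuously differentiable near the equilibrium and \emph{mirror-symmetric}:
\[
\Phi(\Delta_n,\dots,\Delta_1)=-\Phi(\Delta_1,\dots,\Delta_n).
\]
This means that the two directions on the circle are treated alike. The reflection sends $x_{t+j}-x_t$ to $-(x_{t+n-j}-x_t)$. Hence the linear approximation is Equation \ref{eq:linear} with some real weights $w_j=w_{n-j}$.

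Without the symmetry there is no speed limit, because $\Phi=T/n-\Delta_n$ reaches the equilibrium within one period.

\subsection{The Lower Bound of Eigenvalues}

We may assume $\rho<1$ and use the function $\psi$ of Section \ref{sec:phase}. By Equation \ref{eq:pinned}, it increases three times as much on $[-2,2]$ as on $[-1,1]$. The constant in Equation \ref{eq:poisson} contributes only in the ratio 2. Therefore, there is a zero $v$ with $\alpha_2\ge3\alpha_1$, where $\alpha_j\in(0,\pi)$ is the angle that $[-j,j]$ subtends at $v$.

We have $\cot\alpha_j=(|v|^2-j^2)/(2j\Im v)$. With $t=\tan\alpha_1\in(0,\sqrt3)$, this gives
\[
\frac3{\Im v}=2\cot\alpha_1-4\cot\alpha_2\ge2\cot\alpha_1-4\cot3\alpha_1=\frac{2+10t^2}{t(3-t^2)}>\pi .
\]
For the last inequality, we use $(t-0.4)^2(t+0.8)\ge0$ to get
\[
2+10t^2-\pi t(3-t^2)\ge10t^2-2.52\pi t+2-0.128\pi ,
\]
and the discriminant on the right is less than $62.7-63.9<0$. Since $\Im v\ge1/(2\pi\tau)$, we conclude that $\tau>1/6$.

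\subsection{The Upper Bound of Eigenvalues}

Let $t_k=(2k+1-n)/n$, and take
\begin{equation}
\Phi=-\frac1{1+\tanh2t_{n-1}}\sum_{k=0}^{n-1}\tanh(2t_k)\,\Delta_{k+1}.
\label{eq:tanh}
\end{equation}
This rule is mirror-symmetric, with positive weights $w_j=(\tanh2t_j-\tanh2t_{j-1})/(1+\tanh2t_{n-1})$. By Equation \ref{eq:q}, the coefficients of $q$ are proportional to $1+\tanh2t_k=e^{2t_k}u_k$, where $u_k=u(t_k)$ and $u(t)=\sech2t$. Hence $q(e^{(2ix-4)/n})$ is a nonzero multiple of
\[
Q(x)=\sum_{k=0}^{n-1}u_k\cos xt_k .
\]
We show that, for large $n$, $Q$ has the sign $(-1)^j$ at $x=(j+\frac12)\pi$ for $0\le j\le n-1$. Since $Q(\pi n-x)=(-1)^{n-1}Q(x)$, three cases suffice.

1) When $j=0$: Every term is positive.

2) When $j=1$: The quotient $Q(3\pi/2)/n$ tends to $\int_0^1u(t)\cos(3\pi t/2)\,dt$. We write this as $\int_0^\infty-\int_1^\infty$ and expand $u$ in exponentials in the second integral. The result is
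\[
\frac\pi4\sech\frac{3\pi^2}8-\sum_{l\ge0}(-1)^l\frac{3\pi e^{-(4l+2)}}{(4l+2)^2+9\pi^2/4}<0.039-0.048<0 .
\]

3) When $2\le j\le n-3$: Summing by parts twice and using $\cos x=0$, we get
\[
4\sin^2\frac xn\;Q(x)=2(-1)^j(u_{n-1}+u_n)\sin\frac xn+\sum_{k=0}^{n-1}(2u_k-u_{k-1}-u_{k+1})\cos xt_k .
\]
Since $u(1)>1/4$, the first term has modulus greater than $\sin(5\pi/(2n))>7/n$. On $[0,1]$, the function $-u'$ rises from 0 to 1 and then falls to a value above $1/2$, so $\int_{-1}^1|u''|<3$. Thus the sum has modulus at most $\frac2n\big(\int_{-1}^1|u''|+o(1)\big)<6/n$, and the first term decides the sign.

It follows that $Q$ has $n-1$ distinct zeros in $(0,\pi n)$. They account for all roots of $q$, and each of these roots has modulus $e^{-4/n}$. Therefore, we obtain the following.

\begin{theorem}[Speed Limit for Mirror-Symmetric Rules]
\label{thm:force}
In the model of Equation \ref{eq:step} with $n\ge3$, every memoryless mirror-symmetric rule that is continuously differentiable near the equilibrium has $\tau>1/6$. For all sufficiently large $n$, the rule of Equation \ref{eq:tanh} has $\tau=1/4$.
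\end{theorem}

We do not know the best constant between $1/6$ and $1/4$. We conjecture that the lower bound in Theorem \ref{thm:main} can be sharpened to $\Omega(n^{1/3})$. Filters that vary with time or between nodes, delayed announcements of adjustments, and multi-hop topologies are not covered by our analysis.

\end{document}
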